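# Parity-Forest: an Unconditional Exponential Quantum Speedup of Retraining in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loading data into quantum-accessible memory takes linear time. Periodic retraining has been proposed as a way to amortize this cost, since each batch is loaded only once. However, a classical learner also sees every batch and may preprocess it. We prove, without any complexity assumption, that exponential quantum speedups can survive this preprocessing. Our main theorem turns every randomized query lower bound into a lower bound for retraining on a table derived from an $N$-bit stream. We apply it to Parity-Forest, a random forest with parity splits. With words of $\Theta(\log N)$ bits, the quantum algorithm makes $O(1)$ memory probes per loaded word and $O(\log^2N)$ per retraining. A classical algorithm allowed $c\log N$ probes per loaded word still needs $N^{1/2-\delta}$ to retrain. When one memory cell holds a batch of $N^{1/10}$ bits, the separation holds for the total cost, with no restriction on classical loading: $O(\log^2N)$ against $\Omega(N^{1/10}/\log N)$ probes per batch. We also prove a conditional, nearly quadratic speedup for exact retraining of standard Gini trees.

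## I. Introduction

Many quantum machine learning algorithms run in polylogarithmic time once their input is in a quantum random access memory (QRAM). Filling that memory takes linear time, which cancels the exponential gain for a model trained once [1]. Des-q [2] and QC-Forest [3] suggested looking for the gain in *retraining*. When data arrive in small batches, only the newest batch has to be loaded before a tree or a random forest (RF) is rebuilt from the accumulated data.

Those works compare their algorithms with classical training from scratch and prove no classical lower bound. A classical algorithm could instead maintain sums, samples, indices or partial models as the batches arrive. Dequantization shows that even a simple sampling structure can remove an apparent exponential speedup [4]. Oracle separations do not exclude this, because they forbid preprocessing. This leaves open whether retraining can give an exponential speedup when both sides see the stream and both pay for loading it.

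The known unconditional advantages on streams concern classical algorithms with too little memory to keep the data [5, 6]. In particular, Zhao *et al.* [6] turn query separations into space separations. Here the classical algorithm may store everything, so we need a lower bound for dynamic data structures. We use the cell-probe model, which counts memory accesses and makes computation free. Its quantum version was studied in [7].

The closest classical work is by Pătraşcu and Thorup [8], followed by Yu [9]. They show for specific dynamic problems that $o(\log N)$ update time forces $N^{1-o(1)}$ query time. Their bounds rest on communication problems of linear complexity, whereas the standard decision problems with exponential quantum speedups have sublinear classical complexity. We bridge this gap with an extractor from bounded-storage cryptography [10].

### A. Novel Contributions

1. **A lifting theorem for retraining (Theorem 2).** A retraining request carries a short recipe that derives the training table from the stored stream. For *every* task on such tables, cheap classical loading does not help. With word-size cells, the cost of retraining is the randomized query complexity of the task, up to a logarithmic factor. Every superlogarithmic quantum query advantage therefore becomes a retraining advantage.

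2. **An end-to-end separation for a random forest (Theorem 3).** We bound from below the total number of classical probes, for loading and retraining together, on a uniformly random stream. The quantum algorithm is cheaper by a factor close to the cell size. For polynomially wide cells, the gap per batch is exponential.

3. **Standard trees (Theorem 5).** For fixed depth and dimension, Gini forests can be retrained exactly in quantum time $\tilde O(N_{\rm new}+\sqrt N)$ per tree. Under the Orthogonal Vectors hypothesis, classical retraining needs nearly linear time.

Section II constructs the forest. Section III defines retraining and derives the main results from a simulation theorem, which Section IV proves. Section V treats standard trees, and Section VI discusses the scope of the results. Logarithms are in base two, and $N$ is always sufficiently large.

## II. Parity-Forest-BUILD: Construction of the RF Model

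A *table* is a map $z:\mathbb F_2^d\to\{0,1\}$ with $m=2^d$ rows. Row $u$ is a sample whose features are the bits of $u$ and whose label is $y(u)=(-1)^{z(u)}$. Row $0$ is the test sample, and its stored label is only a placeholder.

A parity split $s\in\mathbb F_2^d$ separates the rows according to $s\cdot u$. Let $\hat y(s)=\mathbb E_u\,y(u)(-1)^{s\cdot u}$. The numbers $\hat y(s)^2$ sum to one. For $s\ne0$ they are proportional to the Gini gain of $s$ at the root, and also to the $\eta^2$ feature weight used in [3].

> **Algorithm 1: Parity-Forest-BUILD**
>
> **Input:** a table $z$ and a number $T$ of trees. **Output:** the splits of each tree and a prediction for row $0$.
>
> **Step 1:** For each tree, draw $D=5d$ independent splits with probabilities $\hat y(s)^2$. Use the $i$-th split throughout level $i$.
>
> **Step 2:** Each tree votes with the label of a uniformly random nonzero row in the leaf of row $0$. It votes $+1$ if there is no such row.
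>
> **Step 3:** Predict by majority.

A split is drawn exactly by Fourier sampling: prepare $m^{-1/2}\sum_u y(u)|u\rangle$, apply Hadamard gates, and measure. The leaf of row $0$ is the common kernel of the splits, so Step 2 needs only Gaussian elimination and one table entry. The whole algorithm makes $O(Td)$ queries to the table. We treat $T$ as a constant.

The forest is defined on every table. It is accurate on the following class, where it acts as Simon's algorithm [11].

Call $z$ *symmetric* if there are $f:\mathbb F_2^d\to\{\pm1\}$ and $h\neq0$ such that:

- $f(u)=y(u)$ for all $u\ne0$;
- $f(u+h)=f(u)$ for all $u$;
- $\rho(v):=\mathbb E_u f(u)f(u+v)\le\frac12$ for all $v\notin\{0,h\}$.

The true test label is $f(0)=y(h)$. It is unique for $m>8$, because changing one value of $f$ changes $\rho(h)$ by at most $4/m$.

**Theorem 1 (Accuracy).** *On a symmetric table, the forest predicts $f(0)$ with probability $1-O(d/\sqrt m)$.*

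*Proof.* Suppose first that the splits are drawn from $\hat f^2$. Then $\Pr[s\cdot v=0]=(1+\rho(v))/2$. This equals $1$ for $v=h$ and is at most $3/4$ for $v\notin\{0,h\}$. The leaf of row $0$ is therefore $\{0,h\}$, except with probability $2^d(3/4)^{5d}\le1/m$.

The states prepared from $f$ and $y$ have inner product at least $1-2/m$, so their split distributions differ by at most $2/\sqrt m$ in total variation. Each tree thus errs with probability at most $1/m+10d/\sqrt m$. By Markov's inequality, the majority errs with at most twice this probability. ∎

Let $\mathcal U$ be the uniform distribution on tables. To sample from $\mathcal P$, choose a uniform $h\ne0$ and a uniform $h$-periodic $f$, and set $y=f$ except that $y(0)$ is an independent random sign.

**Lemma 1.** *A table is symmetric with probability $1-o(1)$ under $\mathcal P$ and $o(1)$ under $\mathcal U$. For a classical algorithm making $o(\sqrt m)$ queries, the pair (output, $f(0)$) under $\mathcal P$ is $o(1)$-close to the pair (output under $\mathcal U$, independent random sign).*

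*Proof.* Under $\mathcal P$, each $\rho(v)$ with $v\notin\{0,h\}$ is an average of $m/4$ independent signs. Hoeffding's inequality bounds the failure probability by $me^{-m/32}$. There are at most $2m2^{m/2}$ symmetric tables, which gives the claim about $\mathcal U$.

Now fix a decision tree of depth $q$ and one of its leaves. Consider row $0$ together with the rows queried on the way to that leaf. If no two of them differ by $h$, then the answers and $f(0)$ have the same probabilities as independent signs. At most $\binom{q+1}2$ values of $h$ fail this condition. The distance is therefore at most $\binom{q+1}2/(m-1)$. ∎

In particular, predicting $f(0)$ on symmetric tables takes $\Omega(\sqrt m)$ classical queries.

## III. Parity-Forest-RETRAIN: Incremental Retraining of the RF Model

**Definition 1 (Retraining with incremental batches).** A stream of $N$ bits arrives in $\mathcal T=N/B$ rounds, with $B$ bits per round. In each round the algorithm loads the batch and may then receive a retraining request.

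The memory consists of $2^w$ cells of $w\ge\log N$ bits. A *probe* reads a cell and may rewrite it. Computation and random coins are free, and the algorithm may keep $S$ bits of free working memory between operations. Answers have at most $w$ bits.

The algorithm may use its coins to fix in advance a set of cells that it will probe in each round. These probes are *scheduled*, and all others are *adaptive*. Its *loading rates* are $(\alpha,\beta)$ if, on a uniform stream without requests, it makes at most $\alpha N$ adaptive and $\beta N$ scheduled probes in expectation.

Any algorithm may take $\beta=0$. The extra allowance covers running sums, appending rows to a Kerenidis–Prakash tree [12], and periodic fast Fourier transforms.

The training table is derived from the stored stream, as features and labels are derived from a raw log. Put
$$r=4\lceil\log N\rceil,\qquad b=\lceil C_0\log N\rceil,\qquad M=(b+1)m,$$
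where $C_0$ is the constant in Lemma 2 below. For $v,v'\in\mathbb F_2^{b+1}$, let
$$g(v,v')=v_0+v'_0+\sum_{i=1}^bv_iv'_i \pmod 2 .$$

**Definition 2 (Recipe).** A request contains two lists of $r$ stream positions. Let $U$ be the XOR of the $M$-bit substrings that start at the positions in the first list, and define $U'$ in the same way from the second list. Cut both into $m$ blocks of $b+1$ bits. The requested table is $z(u)=g(U_u,U'_u)$.

A recipe has $O(\log^2N)$ bits. When $S\ge B$, the algorithm can hold a batch until it sees the recipe, so the recipe may also be regarded as part of that batch.

> **Algorithm 2: Parity-Forest-RETRAIN**
>
> **Step 1:** Append the new batch to memory, using $O(1+B/w)$ probes.
>
> **Step 2:** On a request, run Algorithm 1. Implement each table query by reading the $2r$ relevant blocks in superposition, evaluating $g$, and uncomputing.

A table query costs $O(\log N)$ probes, so retraining costs $O(\log^2N)$. Each quantum probe needs only $O(\log N)$ bits of a cell, and the number of other gates is polylogarithmic. The memory contents are always classical.

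A *task* $F$ specifies the valid answers for each table $z\in\{0,1\}^m$. Write $R(F)$ and $Q(F)$ for its randomized and quantum query complexities with error $1/3$.

**Theorem 2 (Query lower bounds lift to retraining).** *Fix $\delta\in(0,1)$, and put $c=10^{-6}\delta$ and $V=(1+\beta)w$. Suppose that*
$$m,B,S\le N^{1-\delta},\qquad V\le N^{\delta/5},\qquad \alpha\le c\min\Big\{1,\frac{\log N}{\log^2V}\Big\}.\tag{1}$$
*Let $F$ be any task. If a classical algorithm with loading rates $(\alpha,\beta)$ answers each request with at most $t$ probes and error at most $1/4$, then*
$$t+1=\Omega\big(R(F)\log N/w\big).$$

Appending the batches and simulating a query algorithm costs $O(R(F)\log N)$ classical probes or $O(Q(F)\log N)$ quantum probes per request. For word-size cells, Theorem 2 is therefore tight up to a logarithmic factor.

**Corollary 1.** *Let $w=\Theta(\log N)$ and $w\le B,S\le N^{1-\delta}$. Allow a classical loader $c\log N$ adaptive probes and any polylogarithmic number of scheduled probes per word. With $O(1)$ quantum loading probes per word, the costs per request are:*

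| Task | Quantum | Classical |
|---|---|---|
| Predicting the test label on symmetric tables | $O(\log^2N)$ | $\Omega(N^{(1-\delta)/2})$ |
| $k$-Forrelation, for constant $k>1/\delta$ | $O(\log N)$ | $\Omega(N^{1-2\delta})$ |

*Proof.* Take $m=\Theta(N^{1-\delta})$ in Theorem 2. The first row follows from Theorem 1 and Lemma 1. For the second, $k$-Forrelation has $Q=O_k(1)$ and $R=\tilde\Omega(m^{1-1/k})$ [13]. ∎

The next theorem counts all probes together and imposes no loading budget. An algorithm *reproduces the forest* if, on every input and request, its prediction is within total variation $1/5$ of the prediction of Algorithm 1.

**Theorem 3 (Total cost of retraining).** *Let $\log N\le w\le B\le N^{1/10}$ and $S\le\sqrt N$, and let $m$ be the largest power of two not exceeding $\sqrt N$. With at most one request per round, Algorithm 2 makes*
$$O\big(N/w+(N/B)\log^2N\big)$$
*probes in total. On a uniform stream with suitable independent random requests, every classical algorithm that reproduces the forest makes $\Omega(N/\log N)$ probes in expectation. If $w\le2^{\sqrt{\log N}}$, it makes $\Omega(N)$.*

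*In particular, for $w=B=\Theta(N^{1/10})$, the average costs per batch are $O(\log^2N)$ and $\Omega(N^{1/10}/\log N)$.*

Both theorems follow from the next two statements. For $a,a'\in(\mathbb F_2^b)^m$, let $\mathrm{IP}(a,a')$ be the table $u\mapsto a_u\cdot a'_u$.

**Theorem 4 (Simulation).** *Assume (1). There are distributions $\mathcal H_z$ over inputs with a single request, depending only on $z,N,B,\delta,V$, with these properties.*

*(a) The requested table is $z$, and the request arrives in a uniform round $e\in(\mathcal T/2,\mathcal T]$. If $z$ is uniform, the stream is uniform and independent of $e$ and the recipe.*

*(b) For every classical algorithm with loading rates $(\alpha,\beta)$ and request cost $t$, there is a public-coin protocol using $(2t+1)w$ bits. On inputs $a,a'$, its output is within total variation $1/30$ of the algorithm's answer on $\mathcal H_{\mathrm{IP}(a,a')}$.*

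**Lemma 2 (Chattopadhyay *et al.* [14, Theorem 1.2], for inner product).** *There is a constant $C_0$ such that the following holds for $b\ge C_0\log m$ and every task $F$. A public-coin protocol that solves $F(\mathrm{IP}(a,a'))$ on all inputs with $K$ bits and error $\varepsilon$ yields a randomized decision tree for $F$ with $O(K/b+1)$ queries and error $\varepsilon+2^{-b/16}$.*

*Proof of Theorem 2.* Theorem 4 and Lemma 2 give a decision tree with $O((t+1)w/\log N)$ queries. Its error is at most $1/4+1/30+o(1)<0.29$. ∎

*Proof of Theorem 3.* The upper bound follows from Algorithm 2. For the lower bound, take $\delta=1/2$, $\beta=0$ and $\alpha=c\min\{1,\log N/\log^2w\}$. Let the stream be uniform. In every round $e>\mathcal T/2$, issue an independent recipe with the distribution that Theorem 4 gives conditionally on $e$. Suppose that an algorithm $\mathcal A$ reproduces the forest with at most $\alpha N$ expected probes on this input.

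Define a second algorithm $\mathcal A'$. Before loading a batch, it generates the preceding round's random request, if there is one, and passes it to $\mathcal A$. It then loads the batch as $\mathcal A$ does. Its loading rates are $(\alpha,0)$. On a real request it runs $\mathcal A$ for at most $B$ probes and answers $\bot$ if $\mathcal A$ has not finished.

Run $\mathcal A'$ on $\mathcal H_z$ with $z$ uniform. By Theorem 4(a), the real request is distributed as a random request of the input above. Its expected cost before truncation is at most $2\alpha B$, so $\Pr[\bot]\le2\alpha$. Hence the set $Z$ of tables for which $\Pr[\bot]\le1/4$ has uniform measure at least $1-8c$.

Define a task $F^*$ with answers in $\{+1,-1,\bot\}$. On symmetric tables it forbids the answer $-f(0)$. On the remaining tables of $Z$ it forbids $\bot$. Everything else is valid. By Theorem 1, $\mathcal A'$ solves $F^*$ with error at most $1/4$ on every $\mathcal H_z$.

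Theorem 4 and Lemma 2 now give a decision tree for $F^*$ with error below $0.29$ and $O(Bw)=o(\sqrt m)$ queries. Under $\mathcal U$ it answers $\bot$ with probability at most $0.29+8c+o(1)<0.3$. By Lemma 1, under $\mathcal P$ it answers $-f(0)$ with probability at least $0.35-o(1)$. This contradicts its error bound. ∎

## IV. Technical Contributions

We now prove Theorem 4. We find two adjacent time windows whose executions become independent given a summary that reveals little about either one. We then plant the table across the windows while barely changing the distribution of that summary.

### A. Choice of the Windows

Put
$$\Lambda=\lceil V/c\rceil,\qquad J=\Big\lfloor\frac{\delta\log N}{3\log\Lambda}\Big\rfloor,\qquad \ell_j=\Big\lceil\frac{N^{1-\delta/2}}B\Big\rceil\Lambda^j .$$
By (1), for large $N$ we have $\log\Lambda\le2\log V$, $J\ge\delta\log N/(6\log\Lambda)$ and $\ell_J\le\mathcal T/4$.

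Draw $e\in(\mathcal T/2,\mathcal T]$ and $j\in\{0,\dots,J-1\}$ independently and uniformly. The *new window* consists of the last $\ell_j$ rounds up to $e$ and contains $n=B\ell_j$ bits. The *old window* consists of the preceding $\ell_{j+1}$ rounds and contains $\Lambda n$ bits.

Let $\Sigma$ and $\Sigma'$ be the cells scheduled in the old and new windows. Let $W\supseteq\Sigma$ be the set of all cells probed in the old window. Let $W'$ be the set of cells outside $\Sigma'$ probed in the new window, and put $C=W\cap W'$. The next lemma is an information-transfer argument in the style of [8, 15].

**Lemma 3.** *On a uniform stream,*
$$\mathbb E\frac{|\Sigma'|}n\le2\beta,\quad \mathbb E\frac{|W'|}n\le2\alpha,\quad \mathbb E\frac{|W\setminus\Sigma|}{\Lambda n}\le2\alpha,\quad \mathbb E\frac{|W|}{\Lambda n}\le2(\alpha+\beta),\quad \mathbb E\frac{|C|}n\le\frac{8\alpha}J .$$

*Proof.* There are at least $\mathcal T/2$ choices of $e$. A fixed round lies in a window of $\ell$ rounds for at most $\ell$ of them. This gives the first four bounds.

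Charge each cell of $C$ to its first probe in the new window. That probe is adaptive, and the previous probe of the cell lies in the old window. Fix an adaptive probe whose cell was last probed $G$ rounds earlier. At scale $j$ it is charged for at most $\min(G,\ell_j)$ values of $e$, and for none unless $G<(\Lambda+1)\ell_j$.

The scales with $\ell_j\ge G$ contribute at most $2$ to $\sum_j\min(G,\ell_j)/\ell_j$. At most two scales satisfy $\ell_j<G<(\Lambda+1)\ell_j$, and each contributes $1$. Therefore
$$\mathbb E\frac{|C|}n\le\frac1J\cdot\frac2{\mathcal TB}\cdot4\alpha N=\frac{8\alpha}J.\qquad∎$$

### B. Decoupling the Windows

Fix the *context*: the coins of the algorithm, $e$, $j$, and the stream before the old window. Let $X$ and $X'$ be the independent uniform contents of the old and new windows. Let $\mathsf M_0$ be the memory before the old window and $\mathsf M_1(X)$ the memory after it.

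Let $\Pi_0$ consist of the working memory between the windows, the set $C$, and the contents of $\mathsf M_1$ on $\Sigma'\cup C$. Let $\chi$ be a random two-coloring of all addresses, uniform subject to being $0$ on $W\setminus C$ and $1$ on $W'\setminus C$. The *summary* is $\Pi=(\Pi_0,\chi)$. The coloring is a randomized version of the separating certificate in [8, Lemma 4].

**Lemma 4.** *Given $\Pi$, the strings $X$ and $X'$ are independent. The execution of the new window is determined by $(\Pi_0,X')$. Moreover,*
$$I(X;\Pi)\le S+1+w|\Sigma'|+3w\,\mathbb E|W'|+\mathbb E|W\setminus\Sigma|,\tag{2}$$
$$I(X';\Pi)\le2\log\Lambda\cdot\mathbb E|C|+2\Lambda^{-2}\,\mathbb E|W|+\mathbb E|W'|.\tag{3}$$

*Proof.* Fix a summary value $\pi$. Say that $x$ *passes* if its execution produces the listed working memory and cell contents, $C\subseteq W(x)$, and $\chi=0$ on $W(x)\setminus C$.

For $x'$, make a trial execution of the new window. Start from the listed working memory and from $\mathsf M_0$ overwritten by the listed contents. Let $\widetilde W(x')$ be the set of cells outside $\Sigma'$ that the trial probes. Say that $x'$ *passes* if $C\subseteq\widetilde W(x')$ and $\chi=1$ on $\widetilde W(x')\setminus C$.

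Suppose that both pass. Every unlisted cell probed by the trial has color $1$ and is outside $C$, so it is outside $W(x)$. On such a cell $\mathsf M_1(x)$ agrees with $\mathsf M_0$. The trial is therefore the true execution, and $W\cap W'=C$.

Conversely, suppose that $\pi$ is a possible summary of $(x,x')$. Then the true execution probes only listed cells and cells outside $W(x)$. It coincides with the trial, and both strings pass. Counting the admissible colorings gives
$$\Pr[\pi\mid x,x']=2^{-2^w}\Big(2^{|W(x)\setminus C|}\mathbf 1[x\text{ passes}]\Big)\Big(2^{|\widetilde W(x')\setminus C|}\mathbf 1[x'\text{ passes}]\Big).$$
This is a product, which proves conditional independence. The trial uses only $\Pi_0$ and $x'$, which proves the second claim.

Since $X$ and $X'$ are independent,
$$I(X;\Pi)\le I(X;\Pi\mid X')\le H(\Pi_0)+I(X;\chi\mid X',\Pi_0).$$
Listing addresses and contents gives $H(\Pi_0)\le S+w|\Sigma'|+(2w+1)\mathbb E|C|+1$, and $|C|\le|W'|$. For the last term, compare $\chi$ with the uniform coloring constrained only on $W'\setminus C$ and $\Sigma\setminus C$. That distribution depends only on $(X',\Pi_0)$, and the relative entropy to it is at most $|W\setminus\Sigma|$. This proves (2).

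The pair $(X,C)$ determines $\Pi_0$. Comparing with the coloring constrained only on $W\setminus C$ gives, in the same way,
$$I(X';\Pi)\le H(C\mid X)+\mathbb E|W'|.$$
Finally, bound $H(C\mid X)$ by the cross-entropy with the random subset of $W(X)$ that keeps each cell with probability $\Lambda^{-2}$. Since $-\log(1-s)\le2s$ for $s\le1/2$, this proves (3). ∎

In (3), a cell of $C$ costs only $2\log\Lambda$ bits. Its $w$ bits of content are charged in (2) to the longer window. This is what allows wide cells.

### C. Extraction from a Window

For a window $x$ of $\nu$ bits, put $L=\lfloor\nu/2r\rfloor$ and cut its first $2rL$ bits into segments $x^1,\dots,x^r$ of length $2L$. For offsets $p\in\{0,\dots,L-1\}^r$, define
$$E_p(x)_k=\bigoplus_{i=1}^rx^i[p_i+k],\qquad 0\le k<M .$$
This is the string computed by one list of a recipe. The map $E_p$ is linear and surjective.

**Lemma 5.** *Let $X$ be uniform on $\{0,1\}^\nu$, where $N^{1-\delta/2}\le\nu\le N$, and let $\Pi$ be any finite random variable. For independent uniform offsets $p$,*
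$$\mathbb E_{p,\Pi}\,d_{\rm TV}\big(\mathrm{law}(E_p(X)\mid\Pi),\ \text{uniform}\big)\le\frac{64\,(I(X;\Pi)+1)}{\nu}+\frac1N .$$

This is a version of the theorem of Dziembowski and Maurer [10]. Appendix A gives a full proof.

Let $\Delta$ and $\Delta'$ denote the left side for the old and new windows, averaged over the context. We have $S/n=o(1)$. Lemmas 3–5 give
$$\Delta+\Delta'\le64\Big[\frac{(2\beta+6\alpha)w}\Lambda+2\alpha+\frac{16\alpha\log\Lambda}J+\frac{4(\alpha+\beta)}\Lambda+2\alpha\Big]+o(1).$$
By (1) and the choice of $\Lambda$ and $J$, the five terms are at most $6c$, $2c$, $384c/\delta$, $4c$ and $2c$. Hence
$$\Delta+\Delta'\le64\cdot398\cdot10^{-6}+o(1)<\frac1{30}.\tag{4}$$

### D. Planting the Table

*Proof of Theorem 4.* To sample from $\mathcal H_z$, draw the windows as above and draw uniform offsets $p,p'$ for them. These form the recipe. For each row $u$, draw $(U_u,U'_u)$ independently and uniformly from $g^{-1}(z(u))$. Draw the window contents uniformly subject to $E_p(x)=U$ and $E_{p'}(x')=U'$. All other stream bits are uniform.

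The function $g$ is balanced, and each of $E_p$ and $E_{p'}$ has fibers of equal size. This proves (a). For every fixed $z$, each of $U$ and $U'$ is also uniform on its own.

For (b), Alice holds $a$ and Bob holds $a'$. They proceed in four steps.

1. For each row they draw public uniform $s,s'\in\mathbb F_2^b$ and $\xi\in\mathbb F_2$, and set
$$U_u=(a_u\cdot s'+\xi,\ a_u+s),\qquad U'_u=(s\cdot(a'_u+s')+\xi,\ a'_u+s').$$
Then $g(U_u,U'_u)=a_u\cdot a'_u$. The map from $(s,s',\xi)$ onto this fiber of $g$ is a bijection, so $(U,U')$ has the distribution required by $\mathcal H_{\mathrm{IP}(a,a')}$.

2. They publicly draw the context and the offsets. They also draw $\pi$ from the law $P(\pi)$ of the summary for *uniform* window contents.

3. Alice draws $x$ from the law of $X$ given $\Pi=\pi$ and $E_p(X)=U$. Bob draws $x'$ from the law of $X'$ given $\Pi=\pi$ and $E_{p'}(X')=U'$. If either condition has probability zero, the output is arbitrary.

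4. Alice executes the old window, and Bob executes the new one using Lemma 4. Bob then runs the request. Whenever it probes a cell he has not yet touched, he sends the address and Alice returns the content. Finally he announces the answer. This uses at most $(2t+1)w$ bits.

If Step 3 succeeds, both strings pass, and Step 4 is the true execution on $(x,x')$. It remains to compare the distribution of $(x,x')$ with $\mathcal H_z$.

Fix the context, the offsets, $U$ and $U'$. Put
$$\varphi(\pi)=2^M\Pr[E_p(X)=U\mid\pi],\qquad \varphi'(\pi)=2^M\Pr[E_{p'}(X')=U'\mid\pi].$$
Attach a summary to the planted windows by the same rule as before. Planting is conditioning on an event of probability $2^{-2M}$. By Bayes' rule and conditional independence, the summary has law $P(\pi)\varphi(\pi)\varphi'(\pi)$. Given the summary, the windows have exactly the distribution of Step 3.

The distance between the two experiments is therefore
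$$\sum_\pi P(\pi)(1-\varphi\varphi')_+\le\sum_\pi P(\pi)(1-\varphi)_++\sum_\pi P(\pi)(1-\varphi')_+ .$$
The first sum on the right does not involve $U'$, and the second does not involve $U$. Both strings are individually uniform, so the two sums average to $\Delta$ and $\Delta'$. Inequality (4) completes the proof. ∎

## V. Standard Gini Forests

Trees with approximately optimal splits can be maintained classically in polylogarithmic time [16]. We now consider *exact* retraining with axis-parallel splits and binary labels. In this section the stream consists of ordinary labelled samples, $N$ counts samples, and cost is running time.

The Orthogonal Vectors (OV) hypothesis [17] concerns two lists of $n$ vectors in $\{0,1\}^{\kappa\log n}$. It states that for every $\varepsilon>0$ there is a $\kappa$ for which no randomized algorithm detects an orthogonal pair in time $O(n^{2-\varepsilon})$.

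**Theorem 5.** *(a) Fix the depth $D$, the number $d$ of features and the number of trees. After a batch of $N_{\rm new}$ samples, a Gini forest can be retrained in amortized quantum time $(N_{\rm new}+\sqrt N)\log^{O(d)}N$. With probability at least $1-1/N$, it equals the forest trained from scratch with the same sample weights and feature subsets.*

*(b) Assume the OV hypothesis. For every $\varepsilon>0$ there are constants $D$ and $d$ such that no classical algorithm maintains one unweighted Gini tree through $N$ single insertions in total time $O(N^{2-\varepsilon})$.*

*Proof.* For (a), store each tree's weighted samples in a range tree, made incremental by the logarithmic method [18]. Each node of the decision tree is a box. The gain of a candidate split follows from four range sums, computed in $\log^{O(d)}N$ time without changing the memory. Quantum maximum finding [19] over the at most $dN$ candidates, with a fixed tie-breaking rule, takes $O(\sqrt N)$ evaluations. Repeat it $O(\log N)$ times at each node. Part (b) is proved in Appendix B. ∎

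## VI. Conclusions

Amortizing data loading through retraining, as proposed in [2, 3], can give an exponential quantum advantage in probes without any complexity assumption. The mechanism is general, since Theorem 2 applies to every task.

The results have three limits. First, they assume QRAM. Second, the exponential separation uses synthetic tables and parity splits, and it says nothing about the $k$-means trees of [3]. Third, its form depends on the cell size. For word-size cells, the exponential gap is in retraining cost at comparable loading cost, and the proved gap in total cost is a factor of $\Omega(\log N)$. The exponential gap in total cost per batch counts the transfer of a wide cell as one probe.

Extending Corollary 1 to every polylogarithmic number of adaptive probes per word would give a super-polylogarithmic lower bound for an explicit dynamic problem. The strongest published bounds we know are about $(\log N/\log\log N)^2$ [20, 21], and we leave this extension open.

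## Appendix A: Proof of Lemma 5

We follow the martingale method of [10]. Since $m\le N^{1-\delta}$, for large $N$ we have
$$M\le L/100,\qquad r\log L+3\le L/100,\qquad rL\ge0.4\nu .$$

**A fixed predictor fails on almost every string.** Fix $k<M$ and a function $\psi(p,v_{<k})\in[-1,1]$. Define
$$\mathrm{adv}(x)=\mathbb E_p\Big[(-1)^{E_p(x)_k}\,\psi\big(p,E_p(x)_{<k}\big)\Big].$$
We claim that
$$\Pr_x\big[|\mathrm{adv}(x)|>N^{-2}\big]\le2^{-\nu/32}.\tag{5}$$

For $v\in\mathbb F_2^{k+1}$, set $\Psi_0(p,v)=(-1)^{v_k}\psi(p,v_{<k})$ and
$$\Psi_i(p_{>i},v)=\frac1L\sum_{p_i=0}^{L-1}\Psi_{i-1}\big(p_i,p_{>i},\,v\oplus x^i[p_i..p_i+k]\big).$$
Then $\mathrm{adv}(x)=\Psi_r(0)$ and $\|\Psi_i\|_\infty\le\|\Psi_{i-1}\|_\infty\le1$. Each $\Psi_i$ depends only on the first $i$ segments and changes sign when $v_k$ is flipped.

Fix the first $i-1$ segments, $p_{>i}$ and $v$. The summand indexed by $p_i$ changes sign with the bit $x^i[p_i+k]$, and no earlier summand depends on that bit. The summands are thus martingale differences.

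Call segment $i$ *bad* if $\|\Psi_i\|_\infty>\frac12\|\Psi_{i-1}\|_\infty$. By Azuma's inequality and a union bound over $p_{>i}$ and $v$, its conditional probability of being bad is at most
$$\theta=2L^r2^Me^{-L/8}\le\tfrac14\,2^{-0.16L}.$$
The probability of at least $r/2$ bad segments is at most $2^r\theta^{r/2}\le2^{-0.08rL}\le2^{-\nu/32}$. Otherwise $|\mathrm{adv}(x)|\le2^{-r/2}\le N^{-2}$. This proves (5).

**Conditioning on $\Pi$.** Put $\mu_\pi(x)=2^\nu\Pr[X=x\mid\pi]$. The variable $\log\mu_\Pi(X)$ has mean $I(X;\Pi)$. Its negative part has mean at most $\max_{0<s\le1}s\log(1/s)<1$. Markov's inequality gives
$$\Pr\big[\mu_\Pi(X)>2^{\nu/64}\big]\le64\,(I(X;\Pi)+1)/\nu.\tag{6}$$

For each $\pi$, let $\lambda$ be the conditional law of $X$ restricted, without renormalizing, to $\{\mu_\pi\le2^{\nu/64}\}$. By (5), every predictor satisfies
$$\Big|\int\mathrm{adv}\,d\lambda\Big|\le N^{-2}+2^{-\nu/64}\le2N^{-2}.$$

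Consider the measure that $\lambda$ induces on $(p,E_p(x))$. Replace its output bits by independent uniform bits, one at a time from the last to the first. The $\ell_1$ change at bit $k$ equals $\sup_\psi\int\mathrm{adv}\,d\lambda$. The total change is at most $2M/N^2\le2/N$, which contributes at most $1/N$ to the total variation. The discarded mass contributes at most (6) on average. ∎

## Appendix B: Proof of Theorem 5(b)

Take $\kappa$ from the OV hypothesis for $\varepsilon/2$, and fix an integer $k\ge\max\{2,12\kappa/\varepsilon\}$. As in [22], divide the coordinates into $k$ groups of nearly equal size. Number the bit patterns on each group by $1,\dots,P$, where $P=O(n^{\kappa/k})$. Let $A_{i,p}\subseteq[n]$ index the vectors of the first list that are orthogonal to pattern $p$ on group $i$. A vector of the second list with patterns $p_1,\dots,p_k$ has an orthogonal partner exactly when $\bigcap_iA_{i,p_i}\ne\emptyset$.

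We use depth $D=2k+1$, a feature $x_0$, and $2k$ *selector* features $x_i,x'_i$. Selectors are zero unless stated otherwise. Put $K=6kPn$ and $G=20k^2P^2K$, and insert the following samples.

- For each $u\in A_{i,p}$, insert a positive sample with $x_0=2u$ and a negative sample with $x_0=2u+1$. Both have $x_i=p$ and $x'_i=P+1-p$.
- As padding, insert $G$ samples of each label at $x_0=0$, and the same at $x_0=2n+2$.
- For each vector of the second list, insert $2k$ positive *markers* with $x_0=0$. For each $i$, one marker has $x_i=p_i+\frac12$ and another has $x'_i=P+\frac32-p_i$. Read the tree, then cancel each marker by inserting a negative copy.

There are at most $K$ samples besides the padding. Consider a node of size $\nu$ and label sum $\sigma$. A split that sends $\nu_R$ samples with label sum $\sigma_R$ to the right has Gini gain proportional to
$$\Gamma=\Big(\frac1{\nu-\nu_R}+\frac1{\nu_R}\Big)\Big(\sigma_R-\frac{\sigma\nu_R}\nu\Big)^2 .$$

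Follow the branch that contains the padding. Selector splits keep every positive–negative pair together. After any sequence of such splits, $\sigma\le2k$ is therefore the number of active markers in the node. While $\sigma\ge1$, there are three kinds of splits.

- A selector split that sends its active marker to the right has $\sigma_R=1$ and $\nu_R\le K$. Its gain is at least $1/(2K)$ and is strictly decreasing in $\nu_R$.
- Any other selector split has $\sigma_R=0$ and gain at most $k^2/G$.
- A split on $x_0$ leaves at least $2G$ samples on each side and has $|\sigma_R|\le kP$. Its gain is at most $9k^2P^2/G<1/(2K)$.

The best split thus removes one active marker, together with exactly those samples whose value on that selector is at least as large.

After $2k$ levels, only the pairs from the sets $A_{i,p_i}$ remain, apart from padding and cancelled markers, and $\sigma=0$. The only positive gains now come from splits between $x_0=2u$ and $x_0=2u+1$. Such a gain is $c_u^2$ times a factor between $2/(2G+K)$ and $1/G$, where $c_u$ counts the sets $A_{i,p_i}$ that contain $u$.

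Since $1+K/(2G)<k^2/(k-1)^2$, the last split selects an index with $c_u=k$ whenever one exists. We check that index directly, which solves OV. The number of insertions is $N=O(n^{1+3\kappa/k})=O(n^{1+\varepsilon/4})$. Total time $O(N^{2-\varepsilon})$ would therefore be $O(n^{2-\varepsilon/2})$, contrary to the hypothesis. ∎
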